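# A SHORT PROOF OF THE BERRY–ESSEEN BOUND FOR JACKKNIFED KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The jackknifed kernel density estimate combines two bandwidths, with weights that diverge as the ratio of the bandwidths tends to one. Rustagi and Dynin stated a Berry–Esseen bound of order $(nh_n)^{-\delta/2}$ for this estimate, for differentiable kernels satisfying certain integrability conditions. We derive their bound, for $0<\delta\le1$ and all large $n$, from the classical inequality by one application each of Jensen's inequality and Fatou's lemma. Their bias expansion and tail conditions are not needed. Examples show that the restrictions on $\delta$ and $n$, which the original statement omits, are necessary.

## 1. Introduction

A kernel density estimate is an average of independent terms, and Parzen (1962) applied the Berry–Esseen inequality to it. Schucany and Sommers (1977) lowered its bias by combining two estimates; see also Jones and Foster (1993). Rustagi and Dynin, in *Bias reduction of kernel density estimates* (RD below), obtain such a combination from pseudovalues. Their main result, Theorem 4.1, bounds its distance from the normal law when the ratio of the two bandwidths tends to one. The difficulty lies in the moments of the summands, each of which is a difference of two terms with diverging coefficients. For a kernel with a jump, even asymptotic normality can fail.

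RD find the exact asymptotic variance and then appeal to the classical Berry–Esseen inequality. Their variance calculation passes to the limit in the integral of a squared difference quotient, under a tail condition on the kernel, and treats the squared mean by their bias expansion. The moment of order $2+\delta$, for which they impose a second tail condition, is left to the reader. Earlier accounts of their work are Rustagi and Dynin (1983) and Dynin (1985). We have not examined the proofs there, and our comparison is with RD.

We use the same classical inequality, but avoid evaluating either moment. An upper bound suffices for the moment of order $2+\delta$. It follows from Jensen's inequality, because the jackknife kernel is exactly an average of rescaled copies of one fixed function. A lower bound suffices for the variance. It follows from Fatou's lemma applied to the *centered* square, which requires only pointwise convergence and no information about the bias. The first step adapts to dilations the familiar $L^p$ estimate for difference quotients (Evans, 2010, Section 5.8.2). No result of RD is used.

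The statement in RD restricts neither $\delta>0$ nor $n$. Read literally it is false, as Remarks (ii) and (iii) of Section 4 show. We prove it, with the same expression on the right side, for $0<\delta\le 1$ and all large $n$.

*Keywords and Phrases:* kernel density estimate, jackknife, Berry–Esseen bound, scale mixture.

## 2. Pseudovalues and Assumptions

Let $X_1,\dots,X_n$ be independent with density $f$. Fix a point $x$, a kernel $K$ and an integer $r\ge1$, which in RD is the order of $K$. For positive bandwidths $h_n\ne h_{n-1}$, write
$$h=h_n,\qquad \beta=h_n/h_{n-1}.$$
Let $\hat f(x)=(nh)^{-1}\sum_j K((x-X_j)/h)$, and let $\hat f^{\,i}(x)$ be the corresponding estimate with $X_i$ deleted and bandwidth $h_{n-1}$. The pseudovalues of RD are
$$\frac{\hat f(x)-\beta^r\hat f^{\,i}(x)}{1-\beta^r},\qquad i=1,\dots,n,$$
and the jackknife estimate $f_J(x)$ is their mean. Each observation occurs in $n-1$ of the reduced samples, so
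$$f_J(x)=\frac1{nh}\sum_{i=1}^nY_i,\qquad Y_i=L_\beta\Big(\frac{x-X_i}{h}\Big),\qquad L_\beta(z)=\frac{K(z)-\beta^{r+1}K(\beta z)}{1-\beta^r}. \tag{2.1}$$

Let $\delta>0$ and $p=2+\delta$. We assume the following.

**(A)** $K$ is bounded and integrable with $\int K=1$. It is absolutely continuous on compact intervals not containing $0$, and $\int|zK'(z)|^p\,dz<\infty$.

**(B)** $f$ is bounded, $f$ is continuous at $x$, and $f(x)>0$.

**(C)** $h\to0$ and $\beta\to1$ as $n\to\infty$.

These conditions hold in the setting of RD's theorem. Their estimate and bound are defined only if $\beta\neq1$ and $f(x)>0$. Their kernel is differentiable, and the integral condition in (A) makes $K'$ locally integrable away from $0$, which gives absolute continuity there.

The only remaining condition that RD do not list is boundedness of $f$. It follows from their assumption $|f^{(r)}(u)-f^{(r)}(v)|\le c|u-v|^\alpha$, where $0\le\alpha\le1$. Indeed, for any $a$, the Taylor polynomial $P_a(u)$ of degree $r$ differs from $f(a+u)$ by at most $c$ on $[0,1]$, so $\int_0^1|P_a|\le1+c$. Since all norms on polynomials of degree at most $r$ are equivalent, $f(a)=P_a(0)$ is bounded uniformly in $a$.

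The limiting kernel, called $K_o$ in RD, is
$$L(z)=\frac{zK'(z)+(r+1)K(z)}{r}. \tag{2.2}$$
By (A), $\int|L|^p<\infty$. Also $\int L^2>0$. Otherwise $z^{r+1}K(z)$, whose derivative is $rz^rL(z)$, would be constant on each open half-line. Boundedness of $K$ near $0$ would make both constants zero, contrary to $\int K=1$.

## 3. Moment Properties of the Jackknife Estimate

For $z\ne0$ and almost every $t>0$,
$$\frac{d}{dt}\big[t^{r+1}K(tz)\big]=rt^rL(tz). \tag{3.1}$$
Integrating from $\beta$ to $1$ gives
$$L_\beta(z)=\int tL(tz)\,\nu_\beta(dt), \tag{3.2}$$
where $\nu_\beta$ is the probability measure with density $rt^{r-1}/|1-\beta^r|$ on the interval between $\beta$ and $1$. The diverging weights have disappeared.

Moreover, (3.1) holds at $t=1$ whenever $K'(z)$ exists. Dividing the numerator and denominator of $L_\beta$ in (2.1) by $1-\beta$, we get
$$L_\beta(z)\to L(z)\quad\text{for almost every }z,\text{ as }\beta\to1. \tag{3.3}$$

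**Lemma 3.1.** *Under (A)–(C),*
$$\limsup_{n\to\infty}\frac{E|Y_1|^p}{h}\le f(x)\int|L|^p, \tag{3.4}$$
$$\liminf_{n\to\infty}\frac{\operatorname{Var}Y_1}{h}\ge f(x)\int L^2. \tag{3.5}$$

**Proof.** Apply Jensen's inequality to (3.2), interchange the nonnegative integrals, and substitute $u=tz$:
$$\frac{E|Y_1|^p}{h}=\int|L_\beta(z)|^pf(x-hz)\,dz\le\int|L(u)|^p\left[\int t^{p-1}f\Big(x-\frac{hu}{t}\Big)\nu_\beta(dt)\right]du.$$
Once $\beta\le2$, the bracket is at most $2^{p-1}\sup f$. For each $u$ it tends to $f(x)$, because $t$ lies between $\beta$ and $1$ and $f$ is continuous at $x$. Dominated convergence gives (3.4).

In particular, $m_n=EY_1$ satisfies $|m_n|^p\le E|Y_1|^p=O(h)$, so $m_n\to0$. Now
$$\frac{\operatorname{Var}Y_1}{h}=\int\big(L_\beta(z)-m_n\big)^2f(x-hz)\,dz.$$
The integrand is nonnegative and, by (3.3), tends to $L(z)^2f(x)$ almost everywhere. Fatou's lemma gives (3.5). ∎

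## 4. The Berry–Esseen Bound

Let $\Phi$ be the standard normal distribution function. We use the classical Berry–Esseen inequality in the following form (Petrov, 1975, Chapter V). There is an absolute constant $C_0$ such that, if $0<\delta\le1$ and $\xi_1,\dots,\xi_n$ are independent and identically distributed with mean zero and variance $\sigma^2\in(0,\infty)$, then
$$\sup_y\left|P\Big\{\frac{\xi_1+\dots+\xi_n}{\sigma\sqrt n}\le y\Big\}-\Phi(y)\right|\le\frac{C_0\,E|\xi_1|^{2+\delta}}{n^{\delta/2}\sigma^{2+\delta}}. \tag{4.1}$$

Put
$$W_n=\frac{f_J(x)-Ef_J(x)}{\sqrt{\operatorname{Var}f_J(x)}},\qquad \Delta_n=\sup_y|P\{W_n\le y\}-\Phi(y)|.$$

**Theorem 4.1.** *Let $0<\delta\le1$ and assume (A)–(C). Then*
$$\limsup_{n\to\infty}\,\{nh_nf(x)\}^{\delta/2}\Delta_n\le C_0\,2^{2+\delta}\,\frac{\int|L|^{2+\delta}}{\big(\int L^2\big)^{1+\delta/2}}, \tag{4.2}$$
*where the right side is zero if $\int L^2=\infty$. If $\int L^2<\infty$, then for all sufficiently large $n$,*
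$$\Delta_n\le 2C_0\,\frac{2^{2+\delta}\int|zK'(z)+(r+1)K(z)|^{2+\delta}\,dz}{\{nh_nf(x)\}^{\delta/2}\,\Big\{\int[zK'(z)+(r+1)K(z)]^2\,dz\Big\}^{1+\delta/2}}. \tag{4.3}$$
*In either case, $W_n$ is asymptotically standard normal if $nh_n\to\infty$.*

Inequality (4.3) is the bound of RD, with universal constant $2C_0$. We have placed the brackets in the denominator as their variance formula requires. They assume square integrability of $zK'(z)$, and hence of $L$, in deriving that formula.

**Proof.** By (3.5), $\operatorname{Var}Y_1>0$ for large $n$. Apply (4.1) to $\xi_i=Y_i-m_n$. Since $E|\xi_1|^p\le2^pE|Y_1|^p$,
$$(nh)^{\delta/2}\Delta_n\le C_0\,2^p\,\frac{h^{-1}E|Y_1|^p}{(h^{-1}\operatorname{Var}Y_1)^{p/2}}.$$
Lemma 3.1 now gives (4.2). If $\int L^2<\infty$, the right side of (4.2) is positive and finite, so twice that number is an upper bound for all large $n$. The powers of $r$ from (2.2) cancel, leaving (4.3). ∎

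**Remarks.** These concern the scope of the theorem and are not used in its proof.

**(i)** We did not use the vanishing moments of $K$, the derivatives of $f$ (except to bound $f$), or the tail conditions (b) and (c) of RD's Theorem 4.1. If (A)–(C) hold with $\delta>1$ and $\int L^2<\infty$, then $\int|zK'(z)|^3dz<\infty$ by Hölder's inequality. The theorem then applies with $\delta=1$ and gives $\Delta_n=O((nh_n)^{-1/2})$.

**(ii)** *The bound (4.3) fails for every $\delta>1$, whatever the constant.* Take $K=f=\varphi$, the standard normal density, with $r=2$, $x=0$ and $h_n=n^{-1/5}$. All hypotheses of RD hold for every $\delta>0$. Here $L(z)=(3-z^2)\varphi(z)/2$, and $\int L^3$ is a positive multiple of $E(3-X_1^2/3)^3=184/9$.

By (3.2), $|L_\beta(z)|\le Ce^{-|z|}$ uniformly in $n\ge2$. Dominated convergence gives $h^{-1}EY_1^k\to f(0)\int L^k$ for $k=1,2,3$. Hence
$$EW_n^3\sim b\,(nh)^{-1/2}\quad\text{for some }b>0.$$

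For large $n$, the $n$ centered summands of $W_n$ are at most $1$ in modulus. From $e^u\le1+u+u^2$ for $|u|\le1$, we get $Ee^{\pm W_n}\le(1+1/n)^n\le e$. Thus $D_n(y)=P\{W_n\le y\}-\Phi(y)$ satisfies $|D_n(y)|\le\min(\Delta_n,e^{1-|y|})$. For $0<\theta<1$, integration by parts gives
$$|EW_n^3|=3\left|\int y^2D_n(y)\,dy\right|\le3\Delta_n^\theta\int y^2e^{(1-\theta)(1-|y|)}\,dy.$$
Therefore $\Delta_n\ge b_\theta(nh)^{-1/(2\theta)}$ for large $n$, with $b_\theta>0$. Choosing $1/\delta<\theta<1$ shows that $(nh)^{\delta/2}\Delta_n\to\infty$.

**(iii)** *No universal constant makes (4.3) valid for all $n$.* In the same example, change only the first two bandwidths, to $h_1=2H$ and $h_2=H$ with $H>1$. This affects no hypothesis. The function $L_{1/2}$ is even, has a bounded continuous second derivative, and satisfies $L_{1/2}''(0)<0$. For $n=2$ and $H\to\infty$, Taylor's formula and dominated convergence give
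$$H^2\{Y_i-L_{1/2}(0)\}\to\tfrac12L_{1/2}''(0)X_i^2\quad\text{in mean square}.$$
So $W_2$ converges to $1-(X_1^2+X_2^2)/2$, which is not normal. Thus $\Delta_2$ stays away from zero, while the right side of (4.3) tends to zero.

**(iv)** *Differentiability of $K$ almost everywhere is not enough.* In the example of (ii), replace $K$ by the indicator of $[-\frac12,\frac12]$. Since $1-\beta\sim1/(5n)$, the function $|L_\beta|$ is of exact order $n$ on the set $\frac12<|z|\le\frac1{2\beta}$, whose measure is of exact order $1/n$. It is uniformly bounded on $[-\frac12,\frac12]$ and vanishes elsewhere. Hence $E|Y_1|=O(h)$, while $\operatorname{Var}Y_1$ is of exact order $nh$. It follows that
$$E|W_n|\le\frac{2nE|Y_1|}{\sqrt{n\operatorname{Var}Y_1}}=O(h^{1/2})\to0,$$
and $W_n$ is not asymptotically standard normal.

## References

Dynin, S. (1985). *Nonparametric probability density estimator: Use of negative kernels and jackknifing to reduce bias.* Doctoral dissertation, State University of New York, Stony Brook.

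Evans, L. C. (2010). *Partial Differential Equations*, 2nd ed. American Mathematical Society, Providence.

Jones, M. C. and Foster, P. J. (1993). Generalized jackknifing and higher order kernels. *Journal of Nonparametric Statistics* 3, 81–94.

Parzen, E. (1962). On estimation of a probability density function and mode. *Annals of Mathematical Statistics* 33, 1065–1076.

Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer, Berlin.

Rustagi, J. S. and Dynin, S. (1983). *Jackknifing kernel type density estimators.* Technical Report No. 280, Department of Statistics, The Ohio State University.

Rustagi, J. S. and Dynin, S. (n.d.). *Bias reduction of kernel density estimates.* Cited as RD.

Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. *Journal of the American Statistical Association* 72, 420–423.
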